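# The total sample complexity of direct search with sequential test sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic direct search spends its samples on deciding whether trial steps give sufficient decrease. Ding, Rinaldi, and Vicente showed that a sequential test can make one such decision more cheaply than a fixed sample, and they bounded the number of iterations of the resulting algorithm. We ask how many samples an entire run takes, and how much of this total the best possible test can save.

The answer is governed by the positive root $\alpha$ of $\gamma^{-\alpha}+\theta^{-\alpha}=2$, where $\gamma$ and $\theta$ are the factors that expand and contract the stepsize. Under Gaussian noise, the worst-case median number of samples needed to reach gradient norm $\epsilon$ in dimension $n$ is $(n/\epsilon^2)^{2+\kappa+o(1)}$. The exponent $\kappa$ equals $\max\{1,4/\alpha\}$ for fixed sampling and $\max\{1,3/\alpha\}$ for their sequential test. It equals $\max\{1,4/(\alpha+1),2/\alpha\}$ for a test proposed here, which needs only a bound on the noise variance. No test meeting their accuracy requirement has a smaller exponent.

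The expected total is finite exactly when $\alpha>4$ for fixed sampling, and exactly when $\alpha>3$ for the two sequential tests. For $\alpha\le3$, which includes every $\theta\le0.79$, it is infinite for every admissible test and every smooth objective with initial gradient norm at least $2\epsilon$. For $\alpha>4$, the best test saves a factor of exact order $1+L/c$ when $L/c=O(n)$, where $L$ is the gradient Lipschitz constant and $c$ is the sufficient decrease constant.

## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^n}f(x),$$
where $f$ has an $L$-Lipschitz gradient and a finite infimum $f^*$. The only access to $f$ is through unbiased noisy values $F(x,\xi)$.

Probabilistic-descent direct search [9] draws a random unit vector $d$ and checks the sufficient decrease condition
$$f(x)-f(x+\delta d)\ge c\delta^2. \tag{1.1}$$
If the step is accepted, the stepsize $\delta$ is multiplied by $\gamma>1$. Otherwise it is multiplied by $\theta<1$. Ding, Rinaldi, and Vicente [5] check (1.1) with a sequential test. Using Wald's approximation, they show that the cost of one test falls from $\delta^{-4}$ to $\delta^{-3}$ when the potential decrease is of order $\delta$. They also prove that the expected number of iterations is $O(n/\epsilon^2)$ when $3\log\gamma+11\log\theta>0$.

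These two results do not determine the cost of a run. A test stops early when the potential decrease is much larger than $\delta^2$, but the stepsize rule steers the algorithm toward states where the two are comparable. Moreover, a streak of rejections occasionally makes the stepsize very small, and a single test may then cost more than all the others together. We determine how much sequential testing saves once both effects are counted.

### 1.1 A brief literature review of sample complexity in adaptive methods

Most analyses of stochastic trust-region and direct-search methods bound either the number of iterations [3, 6, 7] or the sample size of one iteration [15]. Achddou, Cappé, and Garivier [1] use sequential tests in direct search and bound the regret for strongly convex objectives.

Two works on total sample size are closest to ours. Jin, Scheinberg, and Xie [11] bound the stepsize from below by coupling it with a random walk, and deduce total complexity bounds for trust-region and step-search methods. Dzahini, Shashaani, and Cartis [8] bound the expected work of trust-region methods with common random numbers by showing that a negative moment of the radius contracts. Our Lemma 3.3 also uses this device. Both works give upper bounds. They assume $\theta=1/\gamma$ and a success probability above $1/2$, which excludes the algorithm of [5], and their cost bounds do not depend on the potential decrease. We know of no earlier bound on the total sample size of that algorithm, and of no lower bound valid for all its admissible tests.

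We assume $\gamma\theta>1$. When $\gamma\theta<1$, the method with one random direction can fail to converge even without noise, as shown by Huang and Zhang [10].

### 1.2 Our contribution

Let $T_\epsilon$ be the first iteration at which the gradient norm is at most $\epsilon$, and let $N_\epsilon$ be the number of samples drawn before it. Let $\sigma^2$ be the noise variance, and let $G$ bound both $f(x_0)-f^*$ and $c\delta_0^2$. Define
$$\Lambda=c+\frac L2,\qquad \chi=\frac{\Lambda}{c},\qquad K=\frac{n\Lambda G}{\epsilon^2},\qquad M=\frac{\sigma^2n^2\Lambda^2}{\epsilon^4}. \tag{1.2}$$

In Section 2, we describe a test by a stopping rate $r\in[0,2]$, which measures how quickly its cost falls as the decision becomes easier. Fixed sampling has $r=0$ and the test of [5] has $r=1$. We give a test that attains $r=2$ up to a logarithm, and show that a larger rate is impossible.

In Sections 3 and 4, we prove matching upper and lower bounds. For Gaussian noise, $n\ge4$, and $\chi=O(n)$, the worst-case median of $N_\epsilon$ is
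$$M\,\chi^{2-\min\{r,\kappa\}}\,K^{\kappa+o(1)},\qquad \kappa=\max\Big\{1,\ \frac4{\alpha+1},\ \frac{4-r}{\alpha}\Big\}. \tag{1.3}$$
Table 1.1 lists the three cases and the corresponding results in expectation. The lower bounds in its last row hold for all tests admitted in [5], even if they are chosen adaptively.

| Test | $r$ | $\kappa$ | $E[N_\epsilon]<\infty$ iff | Worst-case $E[N_\epsilon]$, when finite |
|---|---|---|---|---|
| Fixed sample | 0 | $\max\{1,4/\alpha\}$ | $\alpha>4$ | $\Theta(\chi^2MK)$ |
| Test of [5] | 1 | $\max\{1,3/\alpha\}$ | $\alpha>3$ | $\Omega(\chi MK)$ and $O(\chi\log(e\chi)MK)$ |
| Proposed test | 2 | $\max\{1,4/(\alpha+1),2/\alpha\}$ | $\alpha>3$ | $\Theta(\chi MK)$ |

*Table 1.1: Total sample complexity of probabilistic-descent direct search.*

The intuition behind (1.3) is as follows. The stepsize falls to a fraction $\lambda$ of its usual value with probability about $\lambda^\alpha$. A typical test then costs $\lambda^{r-4}$ times as much as usual. With a further probability of about $\lambda$, the direction is almost orthogonal to the gradient, and every test costs $\lambda^{-4}$ times as much. The most extreme events of these two kinds in $K$ iterations give the two nontrivial exponents.

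Along the way, we improve the iteration bound of [5] from $O(\chi K)$ to $O(K)$ when $\chi=O(n)$, under the weaker condition $\gamma\theta>1$.

## 2 Sequential tests and their stopping rates

### 2.1 Accuracy and stopping rate

One sample is one observation of $Y=c\delta^2-(F(x,\xi)-F(x+\delta d,\xi'))$, and it costs two oracle calls. Condition (1.1) says that $\mu=E[Y]\le0$. A test draws independent copies $Y^1,Y^2,\dots$, stops after an almost surely finite number $m$ of them, and accepts or rejects the step. We assume that $\operatorname{Var}Y\le\sigma^2$, with $\sigma$ known. The *Gaussian case* is the case $Y\sim N(\mu,\sigma^2)$.

**Definition 1.** As in [5], a test is *$C$-accurate* if
$$P_\mu(\text{reject})\le\tfrac12\quad\text{for }\mu\le0,\qquad P_\mu(\text{accept})\le C/\mu\quad\text{for }\mu>0 .$$
We call it *two-sided* if also $P_\mu(\text{reject})\le C/|\mu|$ for $\mu<0$.

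We measure how easy a decision is by $z=\max\{1,|\mu|/C\}$. Throughout, $b$ and $B$ denote positive constants, which may change from line to line.

**Definition 2.** Let $r\in[0,2]$. A family of tests has *stopping rate at least $r$* if, for all $\mu$, $C$, and $\sigma$,
$$E_\mu[m]\le B\Big(1+\frac\sigma C+\frac{\sigma^2}{C^2z^r}\Big). \tag{2.1}$$
It has *stopping rate at most $r$* if, in the Gaussian case and for all $\mu$, $C$, and $\sigma$,
$$P_\mu\Big(m\ge \frac{b\,\sigma^2}{C^2z^r}\Big)\ge\frac14. \tag{2.2}$$

### 2.2 Sample size in the Gaussian case

The following two tests are the ones compared in [5]. The second is Wald's test [17]. Write $S_l=Y^1+\dots+Y^l$.

**Test 2.1 (Fixed sample).** Take $m=\lceil\sigma^2/C^2\rceil$. Accept if and only if $S_m\le0$.

**Test 2.2 (Constant boundaries).** Stop at the first $m$ with $|S_m|\ge\sigma^2/(2eC)$. Accept if and only if $S_m<0$.

**Lemma 2.1.** *In the Gaussian case, both tests are two-sided and $C$-accurate. Test 2.1 satisfies (2.1) and (2.2) with $r=0$, and Test 2.2 satisfies them with $r=1$.*

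The proof is in the Appendix. The next lemma limits how early any admissible test can stop.

**Lemma 2.2.** *In the Gaussian case, every $C$-accurate test satisfies (2.2) with $r=2$ and $b=72^{-2}$.*

**Proof.** Let $l=\lfloor\sigma^2/(72zC)^2\rfloor$. The means $0$ and $8C$ are within $9zC$ of $\mu$. By Pinsker's inequality, replacing $\mu$ by either of them changes the law of the first $l$ observations by at most $9zC\sqrt l/(2\sigma)\le1/16$ in total variation. Hence
$$P_\mu(m\le l)\le P_0(\text{reject})+P_{8C}(\text{accept})+\tfrac18\le\tfrac34.\qquad\square$$

### 2.3 The proposed sequential test

Our test combines two classical ideas. One is a threshold that tightens as sampling proceeds, with error levels that relax at the same time, as in nearly optimal tests of composite hypotheses [12]. The other is the median of means [13].

**Test 2.3 (Halving thresholds).** Put $a_j=2^{j-1}C$. Let $J$ be the largest $j\ge0$ with $a_j\le\sigma$, or $J=0$ if there is none. For $j=J,J-1,\dots,0$:

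1. Draw $2j+3$ new batches of $\lceil16\sigma^2/a_j^2\rceil$ observations each. Let $\hat\mu_j$ be the median of the batch means.
2. If $\hat\mu_j>a_j$, reject and stop.
3. Otherwise, if $\hat\mu_j<-a_j$ or $j=0$, accept and stop.

**Proposition 2.1.** *For every noise distribution with variance at most $\sigma^2$, Test 2.3 is two-sided and $C$-accurate, and*
$$E_\mu[m]\le B\Big(1+\log^+\frac\sigma C+\frac{\sigma^2\log(ez)}{C^2z^2}\Big)$$
*with an absolute constant $B$. In particular, it has stopping rate at least $r$ for every $r<2$.*

**Proof.** Let $x\ge a_j$. By Chebyshev's inequality, a batch mean of stage $j$ deviates from $\mu$ by at least $x$ with probability at most $(a_j/4x)^2$. The median deviates this much only if at least half of the batch means do. A union bound over subsets of batches gives
$$P(|\hat\mu_j-\mu|\ge x)\le(a_j/2x)^{2j+3}. \tag{2.3}$$

Crossing the wrong threshold at stage $j$ requires a deviation of at least $a_j+|\mu|$. The probability that this happens at some stage is at most
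$$\sum_{j\ge0}2^{-2j-3}\frac{a_j}{a_j+|\mu|}\le\min\Big\{\frac16,\frac{C}{8|\mu|}\Big\}.$$
The only other error is an acceptance at stage $0$ when $\mu>0$. For $\mu\le C$ there is nothing to prove. For $\mu>C$ this error requires a deviation of at least $\mu/2$, so its probability is at most $(C/2\mu)^3\le C/(8\mu)$. This proves the accuracy claims.

If $a_0>\sigma$, then $m\le48$. Otherwise stage $j$ uses at most $17(2j+3)\sigma^2/a_j^2$ samples. Let $i$ be the largest $j\le J$ with $2^j\le z$. The stages $j\ge i$ use at most $B(i+1)\sigma^2/a_i^2$ samples in total.

For $1\le j\le i$ we have $a_j\le|\mu|/2$, so by (2.3) stage $j$ fails to stop with probability at most $1/8$. A stage $j<i$ is therefore reached with probability at most $8^{j-i}$, while its cost bound is at most $4^{i-j}$ times that of stage $i$. Thus $E_\mu[m]\le B(i+1)\sigma^2/a_i^2$. The result follows because $2^i\le z<2^{i+1}$ if $i<J$, and $a_i>\sigma/2$ if $i=J$. $\square$

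When $C$ is of order $\delta^2$ and the potential decrease is of order $\delta$, this gives $O(\delta^{-2}\log(1/\delta))$ samples, compared with $O(\delta^{-3})$ in [5].

## 3 Sample complexity of probabilistic-descent direct search

We analyze the algorithm of [5] without changes. Put
$$\eta=\frac{c}{\gamma^2-\theta^2},\qquad s=\frac{\eta(1-\theta^2)}2<\frac c2 .$$

**Algorithm 1.** Choose $X_0=x_0$, $\Delta_0=\delta_0>0$, $c>0$, and $0<\theta<1<\gamma$. For $k=0,1,\dots$:

1. Draw $D_k$ uniformly from the unit sphere.
2. With $C_k=s\Delta_k^2$, run a $C_k$-accurate test on new observations with mean $\mu_k=c\Delta_k^2+f(X_k+\Delta_kD_k)-f(X_k)$.
3. If it accepts, set $X_{k+1}=X_k+\Delta_kD_k$ and $\Delta_{k+1}=\gamma\Delta_k$. Otherwise set $X_{k+1}=X_k$ and $\Delta_{k+1}=\theta\Delta_k$.

The choice of test may depend on the history and on $D_k$. Let $m_k$ be its sample size and $A_k$ the indicator of acceptance. Write $g_k=\nabla f(X_k)$ and $z_k=\max\{1,|\mu_k|/C_k\}$. Then
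$$T_\epsilon=\inf\{k:\|g_k\|\le\epsilon\},\qquad N_\epsilon=\sum_{k<T_\epsilon}m_k .$$
Let $\mathcal F_k$ be the history before $D_k$ is drawn. We write $P_k$ and $E_k$ for probability and expectation given $\mathcal F_k$, and put $p_k=E_k[A_k]$.

The following assumption is in force for the rest of the paper.

**Assumption 3.1.** The gradient of $f$ is $L$-Lipschitz, $n\ge4$, $\gamma\theta>1$, and $\chi\le\chi_0n$ for a constant $\chi_0$.

From now on, $b$ and $B$ depend only on $\gamma$, $\theta$, $\chi_0$, the constants of Definition 2, and the exponents in the statement at hand. For fixed $c$ and $L$, the condition on $\chi$ is no restriction. The upper bounds also use the next assumption, whose last two conditions say that $\epsilon$ is small.

**Assumption 3.2.** One has $f(x_0)-f^*\le G$, $c\delta_0^2\le G$, $\epsilon\le\Lambda\delta_0$, and $\epsilon^2\le\Lambda\min\{\sigma,G\}$.

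Define $\varphi(p,x)=p\gamma^{-x}+(1-p)\theta^{-x}$, so that $E_k[\Delta_{k+1}^{-x}]=\varphi(p_k,x)\Delta_k^{-x}$. The function $\varphi(\frac12,\cdot)$ is strictly convex, equals $1$ at $0$, has negative slope there, and tends to infinity. Hence there is a unique $\alpha>0$ with $\varphi(\frac12,\alpha)=1$, and $\varphi(\frac12,x)<1$ for $0<x<\alpha$. Put
$$\beta=\min\Big\{\frac{\alpha+1}4,\ \frac\alpha{4-r}\Big\},\qquad\text{so that}\qquad\kappa=\max\{1,1/\beta\}.$$

In all lemmas and proofs of Sections 3 and 4, we measure lengths in units of $\epsilon/(\Lambda\sqrt n)$ and function values in units of $\epsilon^2/(\Lambda n)$. This changes neither the algorithm nor $\chi$, $K$, and $M$. In these units,
$$\Lambda=1,\quad L\le2,\quad \epsilon=\sqrt n,\quad G=K,\quad\sigma^2=M,\quad \frac{b\Delta_k^2}\chi\le C_k\le\frac{\Delta_k^2}{2\chi}.$$
Assumption 3.2 gives $K\ge n$, $\sqrt M\ge n$, and $1\le\Delta_0^2\le\chi K$. Define
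$$h_k=\frac{\Delta_k\|g_k\|}{\sqrt n},\qquad t_k=\frac{\Delta_k^2}{h_k}.$$
Here $h_k$ is the standard deviation of the linear part of $\mu_k$, and $t_k$ bounds the relative size of the remainder. Note that
$$t_k\le\Delta_k\le h_k\qquad\text{for }k<T_\epsilon. \tag{3.1}$$

The first lemma describes how often the algorithm faces a hard decision.

**Lemma 3.1.**

*(a) If $t_k\le\sqrt n/8$, then $P_k(|\mu_k|\le xh_k)\le2x$ for all $x>0$. Consequently $P_k(z_k\le x)\le xt_k/\chi$ for all $x\ge1$.*

*(b) If $t_k\le1/8$, then $P_k(|\mu_k|\le xh_k)\ge x/18$ for all $x\in(0,1]$.*

*(c) If $t_k\le1/8$, then $p_k\le\frac12+3\sqrt{t_k}$. For two-sided tests, also $p_k\ge\frac12-3\sqrt{t_k}$.*

**Proof.** Write
$$D_k=\frac U{\sqrt n}\frac{g_k}{\|g_k\|}+\sqrt{1-\frac{U^2}n}\;W,$$
where $W$ is a unit vector orthogonal to $g_k$ and independent of $U$. Fix $W$ and regard $\psi(U)=\mu_k/h_k$ as a function of $U$. Lipschitz continuity of the gradient gives $|\psi(U)-U|\le t_k$.

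For $|U|\le\sqrt n/2$, we have $\|\partial D_k/\partial U\|\le2/\sqrt n$ and $g_k^\top\partial D_k/\partial U=\|g_k\|/\sqrt n$. The gradient at the trial point is within $2\Delta_k$ of $g_k$. On this range, and for $t_k\le\sqrt n/8$, it follows that
$$|\psi'(U)-1|\le\frac{4\Delta_k}{\|g_k\|}=\frac{4t_k}{\sqrt n}\le\frac12.$$
By Lemma A.1, the density of $U$ is at most $1/2$ everywhere and at least $1/12$ on $[-\frac12,\frac12]$.

(a) We may assume $x\le1/2$. Then $|\psi(U)|\le x$ implies $|U|\le\frac12+\frac{\sqrt n}8\le\frac{\sqrt n}2$. It therefore confines $U$ to an interval of length at most $4x$. The second claim follows from $C_k/h_k\le t_k/(2\chi)$.

(b) The function $\psi$ has a zero $U_0\in[-\frac18,\frac18]$. The interval $|U-U_0|\le x/3$ lies in $[-\frac12,\frac12]$, has probability at least $x/18$, and satisfies $|\psi|\le x$.

(c) Both $P_k(\mu_k\le0)$ and $P_k(\mu_k<0)$ are within $t_k/2$ of $1/2$. The probability of accepting with $\mu_k>0$ is at most $E_k[z_k^{-1}]$. By (a) and Lemma A.2, $E_k[z_k^{-1}]\le E_k[z_k^{-1/2}]\le2\sqrt{t_k}$. For two-sided tests, the same bound applies to rejecting with $\mu_k<0$. $\square$

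Let $\Phi_k=f(X_k)+\eta\Delta_k^2$ and $\Pi_k=E_k[\Phi_k-\Phi_{k+1}]$. The bound $\Pi_k\ge C_k$ is Lemma 3.1 of [5]. We strengthen it by keeping the decrease that the accepted steps actually achieve.

**Lemma 3.2.** *One has $\Pi_k\ge\max\{C_k,\,E_k[A_k|\mu_k|]\}$. If $t_k\le\sqrt n/8$, then $\Pi_k\ge p_k^2h_k/4$.*

**Proof.** Checking the two outcomes gives $\Phi_k-\Phi_{k+1}=2C_k-A_k\mu_k$. Accuracy gives $E_k[A_k\max\{\mu_k,0\}]\le C_k$. The first claim follows, using $-\mu=|\mu|-2\max\{\mu,0\}$. By Lemma 3.1(a),
$$E_k[A_k|\mu_k|]\ge h_k\int_0^{p_k/2}(p_k-2x)\,dx=\frac{p_k^2h_k}4.\qquad\square$$

Next we bound the number of iterations, giving extra weight to those with a small stepsize.

**Lemma 3.3.** *Let Assumption 3.2 hold and let the tests be two-sided. For $0<x<\alpha$,*
$$E\sum_{k<T_\epsilon}(1+\Delta_k^{-x})\le BK.$$

**Proof.** Fix $\bar p\in(0,\frac14]$ such that $d=-\bar p\log\gamma-(1-\bar p)\log\theta>0$. Let
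$$V(\delta)=\delta^{-x}+H\log\delta,\qquad H=\frac{1+(144/\theta)^x}{d}.$$
The drift $E_k[V(\Delta_{k+1})]-V(\Delta_k)$ equals
$$(\varphi(p_k,x)-1)\Delta_k^{-x}+H\big(p_k\log\gamma+(1-p_k)\log\theta\big).$$
We claim that, for $k<T_\epsilon$, it is at most $-b(1+\Delta_k^{-x})+B\Pi_k$. Let $\bar\delta$ be a small constant, and recall that $\Pi_k\ge0$.

**Case 1: $p_k<\bar p$.** Lemma 3.1(c) and (3.1) give $\Delta_k\ge t_k>1/144$. The drift is then at most $(144/\theta)^x-Hd=-1$, and $1+\Delta_k^{-x}\le B$.

**Case 2: $\Delta_k\le\bar\delta$.** Now $p_k\ge\frac12-3\bar\delta^{1/2}$. For small $\bar\delta$, this gives $\varphi(p_k,x)\le\rho$, where $\rho=(1+\varphi(\frac12,x))/2<1$. The drift is at most $-(1-\rho)\Delta_k^{-x}+H\log\gamma$. This is at most $-b(1+\Delta_k^{-x})$ once $\bar\delta$ is small enough.

**Case 3: $p_k\ge\bar p$ and $\Delta_k>\bar\delta$.** Both the drift and $1+\Delta_k^{-x}$ are at most $B$, so it suffices to show that $\Pi_k\ge b$. If $t_k\le\sqrt n/8$, then Lemma 3.2 and (3.1) give $\Pi_k\ge\bar p^2\bar\delta/4$. Otherwise $\Delta_k>\sqrt n/8$, and $\Pi_k\ge C_k\ge bn/\chi\ge b/\chi_0$.

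Sum the claim over $k<\min\{T_\epsilon,l\}$, take expectations, and let $l\to\infty$. The result follows from $V\ge-B$, $V(\Delta_0)\le BK$, and $E\sum_k\Pi_k\le G+\eta\Delta_0^2\le BK$. $\square$

We can now bound the total sample size. Fractional moments let us include the cases where its mean is infinite.

**Theorem 3.1.** *Let Assumption 3.2 hold. Let the tests be two-sided with stopping rate at least $r$. Then $E[T_\epsilon]\le BK$. Moreover, for $0<q\le1$ with $q<\beta$ and $rq\ne1$,*
$$E[N_\epsilon^q]^{1/q}\le B\,M\,\chi^{2-\min\{r,1/q\}}\,K^{1/q}.$$
*If $rq=1$, the same bound holds with an extra factor $\log^{1/q}(e\chi)$.*

**Proof.** The first claim is contained in Lemma 3.3. Let $a=\min\{rq,1\}$ and $x=4q-a$. Then $a\le2q\le x$, and $q<\beta$ is equivalent to $x<\alpha$. By Jensen's inequality given $D_k$, and by (2.1),
$$E_k[m_k^q]\le B\Big(1+(\chi\sqrt M)^q\Delta_k^{-2q}+(M\chi^2)^q\,\Delta_k^{-4q}E_k[z_k^{-rq}]\Big).$$

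Let $k<T_\epsilon$ and $rq\neq1$. If $t_k\le\sqrt n/8$, then Lemma 3.1(a), (3.1), and Lemma A.2 give $E_k[z_k^{-rq}]\le B(\Delta_k/\chi)^a$. Otherwise $\Delta_k^{-4q}\le Bn^{-2q}\le B\chi^{-a}$. Also, $1\le\chi\sqrt M\le BM$. In both cases,
$$E_k[m_k^q]\le B(M\chi^2)^q\chi^{-a}(1+\Delta_k^{-x}).$$
Since $N_\epsilon^q\le\sum_{k<T_\epsilon}m_k^q$ and $\{k<T_\epsilon\}\in\mathcal F_k$, Lemma 3.3 gives the bound.

If $rq=1$, Lemma A.2 adds a factor of at most $\log(e\chi)(1+\log^+(1/\Delta_k))$. The second logarithm is absorbed by increasing $x$ slightly. $\square$

## 4 Lower bounds for all accurate tests

Throughout this section, the noise is Gaussian and the tests have stopping rate at most $r$. They need not be two-sided. By Lemma 2.2, the value $r=2$ covers every choice of tests in Algorithm 1.

The first lemma produces one expensive iteration. Its proof adapts the exponential change of measure used for ruin probabilities [16] to acceptance probabilities that depend on the past.

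**Lemma 4.1.** *There is a constant $\bar h\in(0,1)$ with the following property. Suppose that $\|g_0\|\ge2\epsilon$ and $h_0\le\bar h$. Let $0<\lambda\le1$ and $\lambda/\chi\le u\le1$. With probability at least $b\lambda^\alpha u$, there is an iteration $k<T_\epsilon$ with $k\le B\log(2/\lambda)$ and*
$$m_k\ge b\,M\chi^{2-r}\lambda^{r-4}u^{-r}. \tag{4.1}$$

**Proof.** Put $w_k=h_0\Delta_k/\Delta_0$, so that $w_k\ge2\Delta_k$. Let $y=\min\{1,\alpha\}/2$. The ratio $\varphi(p,\alpha-y)/\varphi(p,\alpha)$ is a weighted average of $\gamma^y$ and $\theta^y$. It increases with $p$ and is below $1$ at $p=\frac12$. Choose $\nu\in(0,\frac1{12}]$ so that its value $\rho$ at $p=\frac12+3\nu$ is still below $1$. Define the stopping times
$$\zeta=\inf\Big\{k:\sum_{j\le k}w_j^y>\nu\Big\},\qquad\tau=\inf\{k:w_k\le\lambda\}.$$

For $k<\zeta$ we have $\sum_{j\le k}w_j\le\sum_{j\le k}\sqrt{w_j}\le\nu$. Hence $\|g_k-g_0\|\le2\sum_{j<k}\Delta_j\le1$. Since $\|g_0\|\ge2\sqrt n\ge4$, it follows that
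$$k<T_\epsilon,\qquad t_k\le\Delta_k\le w_k\le\tfrac18,\qquad h_k\le2w_k. \tag{4.2}$$
Lemma 3.1(c) gives $p_k\le\frac12+3\sqrt{w_k}\le\frac12+3\nu$. Since $\theta^{-\alpha}-\gamma^{-\alpha}<2$, we also obtain
$$\prod_{j\le k}\varphi(p_j,\alpha)\ge\prod_{j\le k}(1-6\sqrt{w_j})\ge\frac12\qquad(k<\zeta). \tag{4.3}$$

The process
$$Z_k=(w_k/w_0)^{-\alpha}\prod_{j<k}\varphi(p_j,\alpha)^{-1}$$
is a positive martingale with $Z_0=1$. Let $l$ be the smallest integer with $\rho^l\le\lambda^y/4$, and define $dQ=Z_l\,dP$ on $\mathcal F_l$. For $k<\min\{\zeta,l\}$,
$$E_Q[w_{k+1}^y\mid\mathcal F_k]=\frac{\varphi(p_k,\alpha-y)}{\varphi(p_k,\alpha)}\,w_k^y\le\rho\,w_k^y .$$
Thus $E_Q[w_k^y\mathbf 1(k\le\zeta)]\le\rho^k\bar h^y$ for $k\le l$. For small $\bar h$, Markov's inequality gives
$$Q(\zeta\le l)\le\frac{\bar h^y}{\nu(1-\rho)}\le\frac14,\qquad Q(\zeta>l,\ w_l>\lambda)\le\frac14 .$$
So the event $\mathcal E=\{\tau\le l,\ \tau<\zeta\}\in\mathcal F_\tau$ has $Q(\mathcal E)\ge\frac12$. Either $\tau=0$ or $w_\tau>\theta\lambda$, and in both cases $w_\tau/w_0\ge\theta\lambda$. By (4.3),
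$$P(\mathcal E)=E_Q[Z_\tau^{-1}\mathbf 1_{\mathcal E}]\ge\tfrac14(\theta\lambda)^\alpha .$$

On $\mathcal E$ we have $C_\tau\le\lambda^2/\chi\le u\lambda$. By (4.2) and Lemma 3.1(b), the event $|\mu_\tau|\le2u\lambda$ has conditional probability at least $u/18$. When it occurs,
$$\frac{\sigma^2}{C_\tau^2z_\tau^r}=MC_\tau^{r-2}\max\{C_\tau,|\mu_\tau|\}^{-r}\ge M\Big(\frac{\lambda^2}{\chi}\Big)^{r-2}(2u\lambda)^{-r}.$$
By (2.2), inequality (4.1) then holds at $k=\tau$ with conditional probability at least $1/4$. $\square$

It follows that the condition $q<\beta$ in Theorem 3.1 is necessary for each individual objective.

**Theorem 4.1.** *For every $f$ and every $x_0$ with $\|\nabla f(x_0)\|\ge2\epsilon$,*
$$\liminf_{v\to\infty}\,v^\beta P(N_\epsilon\ge v)>0 .$$
*Hence $E[N_\epsilon^q]=\infty$ for all $q\ge\beta$. In particular, if $\alpha\le3$, then $E[N_\epsilon]=\infty$ for every choice of $C_k$-accurate tests.*

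**Proof.** A $C$-accurate test rejects with positive probability when $\mu=2C$. It therefore does so for every $\mu$, because it stops almost surely and the laws of finitely many Gaussian observations are mutually absolutely continuous. So with positive probability the algorithm rejects until $h_k\le\bar h$.

Apply Lemma 4.1 from that iteration, once with $u=1$ and once with $u=\lambda$. For some $b'>0$ depending on the instance, and for all $\lambda\in(0,1]$,
$$P(N_\epsilon\ge b'\lambda^{r-4})\ge b'\lambda^\alpha,\qquad P(N_\epsilon\ge b'\lambda^{-4})\ge b'\lambda^{\alpha+1}.$$
This proves the tail bound. Finally, $\alpha\le3$ implies $\beta\le1$. $\square$

To bound the cost of a typical run from below, we need an objective that gives Lemma 4.1 about $K$ opportunities. We use a truncated parabolic ridge, a familiar example in the theory of evolution strategies [14]. Take $x_0=0$, $\ell=G/(4\epsilon)$, and
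$$f(x)=\phi(x_1)+\frac L2\sum_{i\ge2}x_i^2,\qquad\phi(0)=0,\quad\phi'(v)=\min\{0,\,-2\epsilon+L\max\{v-\ell,0\}\}. \tag{4.4}$$
This function is convex and has an $L$-Lipschitz gradient. If $\epsilon^2\le LG/4$, then $f(0)-f^*=G/2+2\epsilon^2/L\le G$.

Let $\tilde f$ be the untruncated ridge, obtained by taking $\phi(v)=-2\epsilon v$. Its gradient norm is at least $2\epsilon$ everywhere. The runs on $f$ and $\tilde f$ can be coupled to agree until a trial point has first coordinate above $\ell$.

Below we assume that $c\delta_0^2\le G$ and $\epsilon^2\le b_0LG$, where $b_0$ is a sufficiently small constant. Then $K/\chi\ge1/(2b_0\chi_0)$ is as large as we need.

**Lemma 4.2.** *Run Algorithm 1 on $\tilde f$ and put $R_k=(h_k+\Delta_k^2)^{1/2}$. There is a constant $b_1>0$ such that $k_1=\lfloor b_1K\rfloor$ satisfies*
$$E\sum_{k<k_1}R_k\le K/40 .$$

**Proof.** On $\tilde f$,
$$\mu_k=\Delta_kg_k^\top D_k+\Delta_k^2\big(1-\tfrac L2D_{k,1}^2\big),$$
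where $D_{k,1}$ is the first coordinate of $D_k$. The first term is odd in $D_k$ and the second is even. Hence
$$E_k[\mu_k^2]\ge h_k^2+(\tfrac34\Delta_k^2)^2\ge R_k^4/4.$$
Moreover, $\mu_k$ is a quadratic polynomial in the projection of $D_k$ onto a plane. This projection has density proportional to $(1-\|v\|^2)^{(n-4)/2}$ on the unit disk, which is log-concave. Lemma A.3 gives $P_k(|\mu_k|\le xR_k^2)\le B\sqrt x$.

Let $\hat p=(1-\sqrt\theta)/(4\gamma)$, and choose the constant $x$ so that this probability is at most $\hat p/2$. By Lemma 3.2,
$$p_k\ge\hat p\quad\Longrightarrow\quad\Pi_k\ge E_k[A_k|\mu_k|]\ge bR_k^2 .$$

After a rejection, $R_{k+1}\le\sqrt\theta R_k$. After an acceptance, $h_{k+1}\le\gamma\Delta_k(\|g_k\|+2\Delta_k)/\sqrt n\le\gamma R_k^2$, so $R_{k+1}\le2\gamma R_k$. Treating $p_k<\hat p$ and $p_k\ge\hat p$ separately, we obtain
$$E_k[R_{k+1}]\le\frac{1+\sqrt\theta}2R_k+B\sqrt{\Pi_k}. \tag{4.5}$$

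Let $k_1$ be any integer with $\chi\le k_1\le K$, and put $S=E\sum_{k<k_1}R_k$. Since $E_k|D_{k,1}|\le1/\sqrt n$,
$$E\sum_{k<k_1}\Delta_k|D_{k,1}|\le S/\sqrt n. \tag{4.6}$$
Together with $\tilde f(x)\ge-2\sqrt n\,x_1$, this gives
$$E\sum_{k<k_1}\Pi_k=\Phi_0-E[\Phi_{k_1}]\le BK+2S.$$
Also, $R_0^2=2\Delta_0+\Delta_0^2\le3\chi K\le3k_1K$. Summing (4.5) and applying the Cauchy–Schwarz inequality yields $S\le B\sqrt{k_1(K+S)}$. As $S$ is finite and $k_1\le K$, we get first $S\le BK$ and then $S\le B\sqrt{k_1K}$. The constant does not depend on $k_1$, so a small $b_1$ gives the result. $\square$

We now combine the two lemmas.

**Theorem 4.2.** *Let $c\delta_0^2\le G$ and $\epsilon^2\le b_0LG$. On the convex function (4.4), with probability at least $0.7$,*
$$N_\epsilon\ge\begin{cases}b\,M\chi^{2-\min\{r,1\}}K&\text{if }\kappa=1,\\[2pt] b\,M\chi^{2-\min\{r,\kappa\}}(K/\log K)^\kappa&\text{if }\kappa>1.\end{cases}$$

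**Proof.** In our units, $\ell=K/(4\sqrt n)$. By Lemma 4.2, (4.6), and Markov's inequality, with probability at least $0.9$ none of the first $k_1$ trial points has first coordinate above $\ell$. On this event the runs on $f$ and $\tilde f$ agree for $k_1$ iterations, and $T_\epsilon\ge k_1$. It remains to study the run on $\tilde f$.

Call an index $k<k_1$ *good* if $R_k\le\bar R$. By Lemma 4.2, we can choose the constant $\bar R$ so that the expected number of indices that are not good is at most $k_1/40$.

Each iteration rejects with conditional probability at least $1/4$, since $g_k^\top D_k\ge0$ implies $\mu_k\ge c\Delta_k^2\ge2C_k$. From a good index, a bounded number of rejections brings $h_k$ below $\bar h$. Fix $\lambda$ and $u$ as in Lemma 4.1. That lemma shows that, given the history at a good index, one of the next $l=\lceil B\log(2/\lambda)\rceil$ iterations satisfies (4.1) with probability at least $\pi=b\lambda^\alpha u$.

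Suppose that $\pi k_1\ge40l$. Form $J=\lfloor k_1/l\rfloor-1\ge k_1/(2l)$ consecutive blocks of $l$ iterations, starting at an offset in $\{0,\dots,l-1\}$. For some offset, the expected number of blocks whose first index is not good is at most $k_1/(40l)\le J/20$. With probability at least $0.9$, at least $J/2$ blocks then start at a good index.

Let $\Gamma_i$ indicate that block $i$ starts at a good index, and let $I_i$ indicate that it contains an iteration satisfying (4.1). Given the history at the start of block $i$, the mean of $e^{-I_i}$ is at most $e^{-\pi\Gamma_i/2}$. Hence $E\exp\sum_i(\pi\Gamma_i/2-I_i)\le1$. Since $\pi J\ge20$,
$$P\Big(\sum_i\Gamma_i\ge\frac J2,\ \sum_iI_i\le\frac{\pi J}8\Big)\le e^{-\pi J/8}<0.1 .$$

We have shown that, for a constant $B_1$ and whenever $K\lambda^\alpha u\ge B_1\log(2/\lambda)$, the bound
$$N_\epsilon\ge b\,\frac{K\lambda^\alpha u}{\log(2/\lambda)}\cdot M\chi^{2-r}\lambda^{r-4}u^{-r} \tag{4.7}$$
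holds with probability at least $0.7$. We now choose $\lambda$ and $u$. Below, $B_2$ is a large constant, and each choice is admissible because $K/\chi$ is large.

**Case 1: $\kappa=1$.** Take $\lambda=1$. Take $u=1$ if $r\le1$, and $u=1/\chi$ otherwise. Then (4.7) is the claimed bound.

**Case 2: $\kappa=(4-r)/\alpha>1$.** Here $r=4-\alpha\kappa\le\kappa$. Take $u=1$ and $\lambda^\alpha=B_2\log K/K$. Then (4.7) gives $N_\epsilon\ge bM\chi^{2-r}(K/\log K)^\kappa$.

**Case 3: $\kappa=4/(\alpha+1)>1$.** Here $r\ge4-\alpha\kappa=\kappa$. Take $u=\lambda/\chi$ and $\lambda^{\alpha+1}=B_2\chi\log(K/\chi)/K$. Then (4.7) gives $N_\epsilon\ge bM\chi^2\lambda^{-4}\ge bM\chi^{2-\kappa}(K/\log K)^\kappa$. $\square$

The results announced in Section 1.2 follow.

**Corollary 4.1.** *Let the noise be Gaussian, let $\epsilon^2\le b_0LG$, and take worst cases over the objectives satisfying Assumptions 3.1 and 3.2. Set $r=0,1,2$ for Tests 2.1, 2.2, and 2.3, respectively. Then the worst-case median of $N_\epsilon$ is given by (1.3) as $K\to\infty$, and the entries of Table 1.1 hold. The lower bounds for $r=2$ hold for every choice of $C_k$-accurate tests. The upper bounds for Test 2.3 hold for every noise with variance at most $\sigma^2$.*

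**Proof.** The lower bounds are Theorems 4.1 and 4.2, combined with Lemmas 2.1 and 2.2. For the upper bound on the median, apply Markov's inequality in Theorem 3.1 and let $q\uparrow1/\kappa$. For Test 2.3, also let the rate in Proposition 2.1 increase to $2$, using $\chi\le\chi_0K$. For the expectations, take $q=1$, with rate $3/2$ for Test 2.3. $\square$

## 5 A numerical illustration

Table 5.1 evaluates the exponent $4+2\kappa$ of $1/\epsilon$ in (1.3). Its entries come from the formula and involve no simulation. All three parameter pairs satisfy the condition $3\log\gamma+11\log\theta>0$ of [5].

| $\theta$ | $\gamma$ | $\alpha$ | Test 2.1 | Test 2.2 | Test 2.3 |
|---|---|---|---|---|---|
| 0.95 | 1.3 | 13.2 | 6 | 6 | 6 |
| 2/3 | 5 | 1.616 | 8.95 | 7.71 | 7.06 |
| 1/2 | 16 | 0.947 | 12.45 | 10.34 | 8.22 |

*Table 5.1: Exponent of $1/\epsilon$ in the worst-case median sample size.*

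The first row is the setting of the experiments in [5]. There, sequential testing leaves the exponent unchanged, and the best test saves a factor of order $\chi$. In the other two rows it saves a power of $\epsilon$, although the expected cost is infinite for every test. Since $\theta^{-\alpha}<2$, the expected cost is infinite whenever $\theta\le2^{-1/3}\approx0.794$, however large $\gamma$ is.

## 6 Concluding remarks

We have determined how the choice of test affects the total cost of Algorithm 1. The expected cost can be made finite if and only if $\gamma^{-3}+\theta^{-3}<2$. In that range, Test 2.3 is optimal up to a constant and the test of [5] is optimal up to a factor $\log(e\chi)$. For $\alpha<3$, the test of [5] loses a power of $n/\epsilon^2$, while Test 2.3 still attains the optimal exponent.

The lower bounds concern Algorithm 1 with arbitrary $C$-accurate tests, and they are not minimax bounds over all derivative-free methods. They rely on polling one direction per iteration, which keeps the acceptance probability from rising much above $1/2$ at small stepsizes. Methods based on gradient estimates attain $O(n^2\epsilon^{-6})$ samples [2], compared with at best $\Theta(n^3\epsilon^{-6})$ here.

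We have not identified the factors hidden in $K^{o(1)}$ when $\beta\le1$, nor the sharp dependence on $\chi$ when $\chi$ is much larger than $n$. As in [5], we have assumed that a bound on the noise variance is known.

## A Appendix (Auxiliary results)

**Lemma A.1.** *Let $n\ge4$, and let $U$ be $\sqrt n$ times a coordinate of a uniform unit vector in $\mathbb R^n$. The density of $U$ is even, at most $1/2$ everywhere, and at least $1/12$ on $[-\frac12,\frac12]$.*

**Proof.** The density is proportional to $(1-u^2/n)^{(n-3)/2}$, so it is even and nonincreasing in $|u|$. Its value at $0$ is
$$\frac{\Gamma(n/2)}{\sqrt{n\pi}\,\Gamma((n-1)/2)}\le\frac1{\sqrt{2\pi}}<\frac12 .$$
Since $E[U^2]=1$, we have $P(|U|\le2)\ge3/4$. The set $\frac12<|u|\le2$, which has length $3$, therefore has probability at least $1/4$. Monotonicity gives the lower bound. $\square$

**Lemma A.2.** *Let $z\ge1$ be a random variable with $P(z\le x)\le\omega x$ for all $x\ge1$. Then*
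$$E[z^{-y}]\le\begin{cases}\omega^y/(1-y)&\text{if }0\le y<1,\\ \omega\,(1+\log^+(1/\omega))&\text{if }y=1,\\ \omega y/(y-1)&\text{if }y>1.\end{cases}$$

**Proof.** The case $y=0$ is trivial. For $y>0$, we have $E[z^{-y}]\le\int_0^1\min\{1,\omega v^{-1/y}\}\,dv$. For $y\le1$, split the integral at $v=\min\{1,\omega^y\}$. For $y>1$, use the second term of the minimum throughout. $\square$

**Lemma A.3 (Carbery and Wright [4, Theorem 8]).** *There is an absolute constant $B$ such that, for every random vector $\xi$ with a log-concave density, every nonzero polynomial $\psi$ of degree at most two, and every $x>0$,*
$$P\big(|\psi(\xi)|\le x\,E[\psi(\xi)^2]^{1/2}\big)\le B\sqrt x .$$

**Proof of Lemma 2.1.** Both tests reject with probability $1/2$ at $\mu=0$, by symmetry. Shifting all observations downward cannot turn an acceptance into a rejection. Hence both reject with probability at most $1/2$ when $\mu\le0$.

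For Test 2.1, the probability of error at $\mu\ne0$ is at most $E|S_m/m-\mu|/|\mu|\le C/|\mu|$. The claims on its sample size are immediate.

For Test 2.2, let $a=\sigma^2/(2eC)$. The process $\exp(-2\mu S_l/\sigma^2)$ is a positive martingale with mean one. By the maximal inequality, the probability of error is at most
$$e^{-2a|\mu|/\sigma^2}=e^{-|\mu|/(eC)}\le C/|\mu|.$$

A run of $\lceil4a^2/\sigma^2\rceil$ observations has a sum of modulus at least $2a$ with probability above $0.3$, and such a run forces the test to stop. Thus $E_\mu[m]\le B(1+\sigma^2/C^2)$. For $|\mu|\ge C$ and $l\ge2a/|\mu|$, we have $P_\mu(m>l)\le P_\mu(|S_l|<a)\le e^{-l\mu^2/(8\sigma^2)}$. Summing over $l$ gives
$$E_\mu[m]\le2+\frac{2a}{|\mu|}+\frac{8\sigma^2}{\mu^2}.$$
These two bounds prove (2.1) with $r=1$.

Finally, let $l=\lfloor\sigma^2/(32e^2C^2z)\rfloor$. Then $l|\mu|\le a/2$, and Kolmogorov's inequality gives
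$$P_\mu(m\le l)\le P_\mu\Big(\max_{i\le l}|S_i-i\mu|\ge\frac a2\Big)\le\frac{4l\sigma^2}{a^2}\le\frac12 .$$
This proves (2.2) with $r=1$. $\square$
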